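# Coded Caching with Heterogeneous Cache Sizes: A Gap of 15/8 When Users Do Not Outnumber Contents

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a shared link with $N$ contents, $K\le N$ users and arbitrary cache sizes, we give a centralized scheme with uncoded placement whose worst-case traffic volume is at most $15/8$ times the optimum over all schemes.

## I. Introduction

Coded caching [1], [2] fills the users' caches before their requests are known, so that one coded transmission can later serve several users. Wang, Li, Tian and Liu [3] extended it to caches of different sizes. For $K\le N$, their main theorem says that random placement with zero-padded delivery is within a factor of 12 of the optimum. For equal caches, Yu, Maddah-Ali and Avestimehr [4] later obtained the factor 2.00884, and the factor 2 for large libraries. We know of no earlier factor below 2 for arbitrary cache sizes.

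Two questions must be answered to get below 2. First, how can the lower bound be strengthened? With many users and equal caches of size $M$, $1\ll M\ll N$, the bounds of [4] give about $N/(2M)$, while the scheme of [1] sends about $N/M$. Second, how can a scheme use a bound that averages over many users? Such a bound says little about the few smallest caches, and these can dominate the traffic.

We answer the first question by tracking the first moment of the conditional entropies of the contents, in addition to their sum. This replaces $2M$ by $25M/16$ and applies to all schemes, including those with nonlinear coded placement. We answer the second by limiting how many small caches may store the same segment.

The main result is a gap of $15/8$ for all $K\le N$ and all cache sizes (Theorem 2). The scheme that attains it needs a coordinated placement. For the decentralized scheme of [3] itself, we reduce the gap from 12 to $2+K/N\le 3$ (Theorem 3).

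Section II gives the model, and Section III reviews earlier work and gives examples. Section IV contains the lower bounds, the scheme and the gap analysis. Section V lists open problems.

## II. Model and Problem Statement

### A. Service Model

A server holds independent uniform contents $W_1,\dots,W_N$ of $F$ bits each. It reaches $K\le N$ users over an error-free shared link.

In the *placement phase*, user $k$ stores an arbitrary function $Z_k$ of the contents, of at most $M_kF$ bits. The *cache set* is ordered: $0\le M_1\le\dots\le M_K\le N$. In the *delivery phase*, the server learns the requests $d=(d_1,\dots,d_K)$ and broadcasts a signal $X_d$. User $k$ must recover $W_{d_k}$ from $(X_d,Z_k)$, with error probability tending to zero as $F\to\infty$.

We write $[k]=\{1,\dots,k\}$, $x^+=\max(x,0)$, and
$$p_k=M_k/N,\qquad P_k=p_1+\dots+p_k .$$
We put $p_0=0$, and $p_k=1$ for $k>K$. A user who stores everything needs no service, so we may treat the system as having $N$ users.

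### B. Problem Statement

**Definition 1** (Traffic volume). The traffic volume $R_{\mathfrak F}$ of a scheme $\mathfrak F$ is the largest length of $X_d$ over $d\in[N]^K$, divided by $F$, in the limit of large $F$. The optimum $R^*$ is its infimum over all schemes.

**Definition 2** (Gap). A scheme has gap at most $C$ if $R_{\mathfrak F}\le CR^*$ for all $K\le N$ and all cache sets.

Throughout the paper,
$$R=R^*,\qquad y=1-R/N,\qquad \beta=25/16 .$$

## III. Preliminary and Motivation

### A. Related Works

One line of work improves the lower bound for equal caches. The gap 12 of [1] was reduced to 4 in [5], to 2.315 in [6], and to 2.00884 in [4]. The last two papers condition on the caches and decoded contents one user at a time, and [7, Proposition 2] states such a bound for unequal caches. Our Lemma 1 is a variant of this known argument.

Combining a cache with many signals goes back to the cut-set bound of [1]. The second converse of [4] also uses signals in which some requests are fixed while the others vary. Symmetrization is standard [4], [8]. The new ingredient of our lower bound is the moment recursion of Lemma 2.

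A second line designs schemes for unequal caches. The decentralized scheme $\mathfrak F_o$ of [3] achieves [3, Theorem 3]
$$R_{\mathfrak F_o}=\sum_{i=1}^K\prod_{j=1}^i(1-p_j),\tag{1}$$
and [9] improves on it when $K>N$. Centralized designs use layering [10], constructions for two cache sizes [11], or linear programming [7], [12]. The optimum is known for two users [13] and, under uncoded placement, for three users and for small or large total memory [7]. Our blocks are restrictions of the scheme of [1] and lie within the classes optimized in [7], [12]. What we add is that this small family suffices for a gap below 2.

### B. Motivation

**Example 1** (Keeping small caches disjoint). Let $N=K=4$ and $p=(\frac25,\frac25,\frac35,\frac35)$. Split each content into five segments, stored by the user pairs $13,14,23,24,34$. The pair $12$ is omitted. For requests $A,B,C,D$, send
$$A_{23}\oplus B_{13},\quad A_{24}\oplus B_{14},\quad A_{34}\oplus C_{14}\oplus D_{13},\quad B_{34}\oplus C_{24}\oplus D_{23}.$$
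The traffic volume is $0.8$. Formula (1) gives $1.1616$, and the scheme of [1] run at the smallest cache size gives $1$.

**Example 2** (A limit of uncoded placement). Let $N=K=2$, $M_1=0$ and $M_2=1$. If user 2 stores $W_1\oplus W_2$, sending the request of user 1 serves both users, so $R^*=1$. With uncoded placement, user 2 misses at least half of some content. If it requests that content and user 1 requests the other, the traffic is at least $3/2$. So no scheme with uncoded placement has gap below $3/2$.

## IV. Fundamental Bound and Implementation Scheme

### A. Information-Theoretical Lower Bound

Take a sequence of codes whose traffic tends to $R$. Condition all entropies on any random seeds, divide them by $F$, and pass to a convergent subsequence. The limit $H$ satisfies the Shannon inequalities, and all variables are determined by $W_{[N]}$. Using Fano's inequality for the last property,
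$$H(W_S)=|S|,\quad H(Z_k)\le M_k,\quad H(X_d)\le R,\quad H(W_{d_k}\mid X_d,Z_k)=0 .$$
Averaging over relabelings of the contents preserves these properties, so we assume that $H$ is invariant under such relabelings.

For $1\le k\le K$ define
$$a_k(i)=H(W_i\mid Z_{[k]},W_{[i-1]}),\qquad u_k=a_k(k),\qquad \rho_k=R-\sum_{i=1}^ku_i,$$
$$v_k=\sum_{i=k}^Na_k(i),\qquad T_k=\sum_{i=k}^N\bigl(2(i-k)+1\bigr)a_k(i).$$
The numbers $a_k(i)\in[0,1]$ are nonincreasing in $k$ and, by symmetry, in $i$.

Suppose $d_j=j$ for all $j\le k$. For each such $j$, decodability gives
$$H(X_d\mid Z_{[j-1]},W_{[j-1]})\ge H(X_d\mid Z_{[j]},W_{[j-1]})=u_j+H(X_d\mid Z_{[j]},W_{[j]}).$$
Hence, whatever the other users request,
$$0\le H(X_d\mid Z_{[k]},W_{[k]})\le\rho_k.\tag{2}$$
Since $a_k(i)\le u_i$ for $i<k$, the chain rule gives
$$(N-k+1)u_k\ge v_k\ge N-H(Z_{[k]})-\sum_{i=1}^{k-1}u_i.\tag{3}$$
Finally, any numbers $x_1,x_2,\ldots\in[0,u]$ satisfy
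$$\Bigl(\sum_ix_i\Bigr)^2=\sum_ix_i\Bigl(x_i+2\sum_{j<i}x_j\Bigr)\le u\sum_i(2i-1)x_i.\tag{4}$$
In particular, $v_k^2\le u_kT_k$.

**Lemma 1** (Sequential bound). We have $R\ge1-p_1$ and $\sum_{k\ge1}(y-P_k)^+\le yR$.

*Proof.* The first claim follows from (2) and (3) with $k=1$.

Let $b\le K$ be the number of indices $k\ge1$ with $P_k<y$. If $b\le R$, the second claim is immediate. Otherwise let $U=\sum_{k=1}^bu_k$, so that $U\le R<b\le(N+b)/2$. Summing (3) and using (4),
$$N\sum_{k=1}^b(1-P_k)\le\sum_{k=1}^b\bigl(N+b-(2k-1)\bigr)u_k\le U(N+b-U)\le R(N+b-R).$$
Subtract $Rb$ and divide by $N$. ∎

For the next two results, keep only users $1,\dots,n$, where $n\le K$, and average $H$ over their relabelings as well. Then $H(Z_k)\le NP_n/n$, and (2)–(4) hold for the quantities defined from this $H$. Extend the definitions to $k=0$ by setting $a_0(i)=1$ for $0\le i\le N$. Thus
$$u_0=1,\quad v_0=N+1,\quad T_0=(N+1)^2,\quad \rho_0=R,$$
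and we put $\rho_{-1}=R+1$.

**Lemma 2** (Moment recursion). For $0\le k<n$ and real numbers $Y\ge\frac12$ and $\lambda\ge\frac{N}{2(n-k)}$,
$$T_{k+1}+v_{k+1}\le T_k-2Yv_k+u_kY^2+\rho_k(Y+\lambda)^2 .$$

*Proof.* For $k\le s<N$ let
$$h(s)=H(Z_{k+1}\mid Z_{[k]},W_{[s]})=\sum_{i>s}\bigl(a_k(i)-a_{k+1}(i)\bigr).$$
By symmetry, any of the users $k+1,\dots,n$ gives the same value. Summing over $s$,
$$2\sum_{s=k}^{N-1}h(s)=(T_k-v_k)-(T_{k+1}+v_{k+1}).\tag{5}$$

Let $L=\lceil(N-k)/(n-k)\rceil$. Fix an integer $J\ge0$ and a residue class modulo $L$ in $\{k,\dots,N-1\}$. The class has at most $n-k$ elements, so we can assign a different user from $\{k+1,\dots,n\}$ to each element $s$.

Consider signals $X_1,\dots,X_J$ for the following requests. Users $1,\dots,k$ always request contents $1,\dots,k$. In $X_j$, the user assigned to $s$ requests content $s+j$, if $s+j\le N$. All other requests are arbitrary. If $Z$ is the cache of the user assigned to $s$, then for $s+j\le N$,
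$$H(Z\mid Z_{[k]},W_{[s+j-1]},X_{[j-1]})\ge H(W_{s+j}\mid Z_{[k]},W_{[s+j-1]},X_{[j]})+H(Z\mid Z_{[k]},W_{[s+j]},X_{[j]}).$$
Put $q_l(i)=I(W_i;X_l\mid Z_{[k]},W_{[i-1]},X_{[l-1]})\ge0$. Telescoping in $j$ gives
$$h(s)\ge\sum_{j=1}^{\min(J,N-s)}\Bigl(a_k(s+j)-\sum_{l=1}^jq_l(s+j)\Bigr).$$

Sum this over $s$ in the class. A term $q_l(i)$ occurs at most $\lceil(J-l+1)/L\rceil$ times, since $j$ lies in $[l,J]$ and is determined modulo $L$. Also $\sum_{i>k}q_l(i)\le\rho_k$, by the chain rule and (2). Now sum over the $L$ classes and use $\sum_{i\ge k+j}a_k(i)\ge v_k-ju_k$:
$$\sum_{s=k}^{N-1}h(s)\ge\sum_{j=1}^J(v_k-ju_k)-\rho_kL\sum_{l=1}^J\lceil l/L\rceil .$$
With $\Lambda_L(J)=2L\int_0^J\lceil x/L\rceil\,dx$, this and (5) give
$$T_{k+1}+v_{k+1}\le T_k-(2J+1)v_k+u_k\Lambda_1(J)+\rho_k\Lambda_L(J).$$

The right side is affine between consecutive integers, so the inequality holds for all real $J\ge0$. With $m=\lceil J/L\rceil$,
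$$\Lambda_L(J)=2mL(J+L/2)-m^2L^2\le(J+L/2)^2,$$
and likewise $\Lambda_1(J)\le(J+\frac12)^2$. Take $J=Y-\frac12$ and note that $(L-1)/2\le\lambda$. ∎

**Theorem 1** (Moment bound). Let $1\le n\le K\le N$ and $M\ge\frac Nn\max(P_n,\frac87)$. Then
$$R^*\ge\frac{N-M}{\frac{25}{16}M+\frac N{2n}+1}.$$

*Proof.* Put $A=\beta M+N/(2n)$. Since $M\ge8N/(7n)$,
$$\sqrt2<A\le2M,\qquad n(A-M)\ge\tfrac9{14}N+\tfrac12N>N.\tag{6}$$
Let $g_k=N-R-kM$ and $r_k=g_{k+1}/A$. By (3), and directly for $k=0$,
$$v_k\ge g_k+\rho_{k-1}\qquad(0\le k\le n).\tag{7}$$

Suppose the theorem fails, which means that $r_0>R$. We show by induction that every integer $k\ge0$ satisfies $k<n$ and
$$r_k>0,\qquad T_k\rho_{k-1}<(g_k+\rho_{k-1})^2(r_k+1),\qquad 0<\theta_k:=\frac{\rho_{k-1}}{r_k+1}\le1-\frac kn.\tag{8}$$
This is impossible, so it proves the theorem. For $k=0$, (8) follows from $r_0>R$.

Assume (8) for some $k<n$. By (7), $v_{k+1}>0$, so $\rho_k\ge u_{k+1}>0$. Write $r=r_k$, $\theta=\theta_k$, and
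$$\mu=\frac M\theta,\qquad\lambda=\frac N{2n\theta},\qquad e=\frac A\theta=\beta\mu+\lambda,\qquad x=re+\mu+r+1 .$$
Then $\lambda\ge\frac N{2(n-k)}$, $e>\sqrt2$, and $g_k+\rho_{k-1}=\theta x$.

*Step 1: apply the recursion.* By (7) and (8), $v_k\ge\theta x$ and $T_k<\theta x^2$. Hence $u_k>\theta$ by (4). Since $u_k+\rho_k=\theta(r+1)$, we get $\rho_k<\theta r$. Apply Lemma 2 with $Y=(x-r\lambda)/(r+1)\ge1$:
$$T_{k+1}+v_{k+1}<\theta\bigl[(x-Y)^2+r(Y+\lambda)^2\bigr]=\theta r\,\frac{(x+\lambda)^2}{r+1}=\theta rD(r),$$
where
$$D(r)=\frac{\bigl((r+1)(e+1)-\frac9{16}\mu\bigr)^2}{r+1}.$$

*Step 2: bound $D$.* Note that $r_{k+1}=r-\mu/e$. We claim that
$$D(r)\le(e+1)^2(r_{k+1}^++1)+e+1.\tag{9}$$
If $r\ge\mu/e$, the right side minus the left side equals
$$(e+1)\Bigl(\frac\mu8+1-\frac\mu e\Bigr)-\frac{81\mu^2}{256(r+1)}.$$
This is nonnegative because $\mu\le e$ and $(r+1)e\mu/8\ge(1+\beta)\mu^2/8=82\mu^2/256$. For fixed $e$ and $\mu$, the function $D$ increases on $[0,\infty)$. So the case $r<\mu/e$ follows from the case $r=\mu/e$.

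*Step 3: restore (8).* Let
$$\Phi(z)=\frac{(g_{k+1}+z)^2(r_{k+1}^++1)}z+g_{k+1}+z .$$
Since $g_{k+1}=\theta re$, Steps 1 and 2 give $T_{k+1}+v_{k+1}<\Phi(\theta r)$. On $(0,\theta r]$ we have $\Phi'\le2-e^2<0$, so $\Phi(\theta r)\le\Phi(\rho_k)$. Using (7),
$$T_{k+1}\rho_k<(g_{k+1}+\rho_k)^2(r_{k+1}^++1).$$
If $r_{k+1}\le0$, the right side is at most $v_{k+1}^2\le u_{k+1}T_{k+1}\le\rho_kT_{k+1}$, a contradiction. So the first two parts of (8) hold for $k+1$.

By (6), $(n-k-1)(A-M)\ge N-(k+1)M\ge g_{k+1}$. Therefore
$$0<\theta_{k+1}<\frac{\theta r}{r_{k+1}+1}=\frac{\theta\,g_{k+1}}{g_{k+1}+A-M}\le\theta\,\frac{n-k-1}{n-k}\le1-\frac{k+1}n .$$
This gives the third part of (8) and also $k+1<n$. ∎

**Insight on the lower bound.** Lemma 1 constrains the smallest caches, up to a total of about one library. Theorem 1 constrains every larger group. For equal caches with $K\le N$ and $KM/N$ an integer at least 2, the scheme of [1] sends $(N-M)/(M+N/K)$. Theorem 1 with $n=K$ shows that this is within $25/16$ of the optimum.

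### B. Coded Caching Scheme

We work with $N$ users and two kinds of *blocks*. All parameters are integers. In each block, users $1,\dots,\alpha$ store nothing and receive their contents by unicast. The other users are served through a family $\mathcal S$ of $\tau$-subsets of $\{\alpha+1,\dots,N\}$.

- In the *plain block* $(\alpha,\tau)$, with $0\le\tau\le N-\alpha$, the family contains all such subsets.
- In the *capped block* $(\alpha,b,\tau)$, with $\alpha<b$ and $1\le\tau\le N-b$, it contains those with at most one element in $\{\alpha+1,\dots,b\}$.

**Algorithm 1** (One block).

*Placement phase.* Split each $W_i$ into equal segments $W_{i,S}$, $S\in\mathcal S$. User $k$ stores $W_{i,S}$ if $k\in S$.

*Delivery phase.* Send $W_{d_1},\dots,W_{d_\alpha}$. For each $(\tau+1)$-subset $U$ of $\{\alpha+1,\dots,N\}$ that contains a member of $\mathcal S$, send
$$\bigoplus_{k\in U:\ U\setminus\{k\}\in\mathcal S}W_{d_k,U\setminus\{k\}}.$$

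A user $k>\alpha$ recovers a missing segment $W_{d_k,S}$ from the signal for $S\cup\{k\}$, because it stores all other terms. The plain block has traffic volume $\alpha-1+\frac{N-\alpha+1}{\tau+1}$. Example 1 is the capped block $(0,2,2)$.

**Lemma 3** (Traffic-memory trade-off of a block). Let $0\le\alpha<b$, $a=b-\alpha$ and $1\le\tau\le N-b$. The sum $t$ of the cache fractions of users $\alpha+1,\dots,b$ equals
$$t_{\rm pl}=\frac{a\tau}{N-\alpha}\qquad\text{or}\qquad t_{\rm cap}=\frac{a\tau}{a\tau+N-b-\tau+1}\le t_{\rm pl}$$
in the plain or capped block, respectively. These users share $t$ equally, and the users after $b$ share $\tau-t$ equally. In both blocks the traffic volume is
$$\alpha-1+\frac{N-\alpha+1}{\tau+1}+\frac{(N-\alpha)(t_{\rm pl}-t)}{2(\tau+1)}.\tag{10}$$

*Proof.* Only the capped block needs an argument. Call users $\alpha+1,\dots,b$ small. There are $\binom{N-b}\tau$ members of $\mathcal S$ with no small user and $a\binom{N-b}{\tau-1}$ with one. This gives $t=t_{\rm cap}$.

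Let $m_1|\mathcal S|$ count the transmitted sets $U$ with at most one small user, and let $m_2|\mathcal S|$ count those with two. Counting pairs $S\subset U$ gives
$$(\tau+1)m_1+2m_2=N-\alpha-\tau,\qquad 2m_2=(a-1)t .$$
Hence
$$m_1+m_2=\frac{N-\alpha-\tau}{\tau+1}+\frac{(a-1)(\tau-1)t}{2(\tau+1)}.$$
The formula for $t_{\rm cap}$ shows that $a\tau-(N-\alpha)t=(a-1)(\tau-1)t\ge0$. ∎

A *mixture* is a probability distribution on blocks. It is implemented by splitting every content in the corresponding proportions. Call it *admissible* if its mean cache fractions $\bar p_k$ satisfy $\bar p_1+\dots+\bar p_k\le P_k$ for all $k\le N$.

**Lemma 4** (Partial sums suffice). The mean traffic volume of an admissible mixture is achievable for the given cache set.

*Proof.* This is the usual majorization argument. By further splitting the contents and relabeling users, we can use any convex combination of permutations of $\bar p$, at the same traffic volume. Suppose none is coordinatewise at most $p$. By separation, some $w\ge0$ satisfies $w\cdot p<w\cdot\pi\bar p$ for all permutations $\pi$.

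Let $w^\downarrow$ be $w$ in decreasing order. The rearrangement inequality and summation by parts give $w\cdot p\ge w^\downarrow\cdot p\ge w^\downarrow\cdot\bar p$, a contradiction. ∎

**The scheme $\mathfrak F_c$** uses an admissible mixture of least mean traffic volume. This mixture solves a linear program with $O(N^3)$ variables, and finding it requires no knowledge of $R^*$.

For real $x\ge0$, let $\hat x$ be the random variable on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$.

**Lemma 5** (Rounding). For an integer $i\ge1$, let $c_i=1-\frac2{8i+3}$.

(a) If $\tau\ge i-1$, then $\mathbb E\frac1{\hat\tau+1}\le\frac1{\tau+c_i}$.

(b) Let $\alpha\in\{0,\dots,N\}$, $p\in[0,1]$ and $Np\ge i-1$. Some mixture of plain blocks uses no cache at the first $\alpha$ users, uses the fraction $p$ at all others, and has traffic volume at most $\alpha-1+\frac{N+1}{Np+c_i}$.

*Proof.* (a) Put $\epsilon=1-c_i$ and $x=\tau+1\in[j,j+1]$, where $j\ge i$ is an integer. The expectation is $\frac{2j+1-x}{j(j+1)}$. Since $\epsilon(4j+2-\epsilon)\ge1$,
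$$(x-\epsilon)(2j+1-x)\le(2j+1-\epsilon)^2/4\le j(j+1).$$

(b) Let $\tau=Np$. Draw a uniform $\hat\tau$-subset of $[N]$, let $j$ count its elements above $\alpha$, and use the plain block $(\alpha,j)$. The cache fractions are as stated. Given $\hat\tau$, Vandermonde's identity shows that the mean of $\frac{N-\alpha+1}{j+1}$ is
$$\sum_{j\ge0}\binom{N-\alpha+1}{j+1}\binom\alpha{\hat\tau-j}\Big/\binom N{\hat\tau}\le\frac{N+1}{\hat\tau+1}.$$
Now apply (a). ∎

### C. Discussion

We next compare the cache set with an average of simple ones, each consisting of some empty caches followed by equal caches. Assume $y>0$. The piecewise linear interpolation of the $P_k$ is
$$P(x)=\sum_{j\ge0}(p_{j+1}-p_j)(x-j)^+ .$$
Define $n_1\le K+1$ by $P(n_1)=y$. Let $\alpha$ be a random integer that takes the value $j$, for $0\le j<n_1$, with probability $(p_{j+1}-p_j)(n_1-j)/y$. These probabilities sum to one, and
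$$P(x)\ge y\,\mathbb E\frac{(x-\alpha)^+}{n_1-\alpha},\qquad\text{with equality for }x\le n_1.\tag{11}$$

Put $s=\max(n_1-\alpha,1)$ and $\bar\alpha=\mathbb E\alpha$. For $z>0$ and $m=\lfloor z\rfloor$,
$$\sum_{j=1}^m\Bigl(1-\frac jz\Bigr)-\frac{z-1}2=\frac{(z-m)(m+1-z)}{2z}\ge0 .$$
The sum is also nonnegative. So Lemma 1 and (11) give $R\ge\mathbb E[\alpha+(s-1)/2]$. Consequently
$$\mathbb Es\le\sigma:=2R+1-2\bar\alpha,\qquad n_1\le2R+1-\bar\alpha,\qquad s\le2R+1.\tag{12}$$
Combining (11) and (12),
$$P(x)\ge\varphi(x):=\frac{y(x-\bar\alpha)}{2R+1-\bar\alpha}\qquad(x\ge\bar\alpha).\tag{13}$$

The number $\bar\alpha$ acts as a count of empty caches. If it is large, plain blocks already beat the factor 2. If it is small, (13) shows that the first caches have room for capped blocks.

### D. Order Optimality Analysis

**Theorem 2** (Order optimality of $\mathfrak F_c$). For all $K\le N$ and every cache set,
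$$R^*\le R_{\mathfrak F_c}\le\frac{15}8R^* .$$

*Proof.* The first inequality follows from Lemma 4.

By Lemma 1, every $p_k\ge1-R$. Hence the mixture of plain blocks $(0,\tau)$ with $\tau\sim\mathrm{Bin}(N,1-R)$ is admissible. Its traffic volume is $R+R^2+\dots+R^N$, which suffices if $R\le7/15$ or $N=1$. The block $(0,0)$ suffices if $N\le15R/8$. So assume
$$R>7/15,\qquad N\ge2,\qquad N>15R/8.\tag{14}$$

Put $\tau_*=\frac{N-R}{2R+1}$ and $\sigma_0=\frac74R+1$. Let $c=c_i$ for an integer $1\le i\le\tau_*+1$. Draw $\alpha$ as in Section IV-C and apply Lemma 5(b) with $p=y/s$. This is allowed because $Np\ge\tau_*$, and the resulting mixture is admissible by (11).

The function $s\mapsto\frac{(N+1)s}{N-R+cs}$ is increasing and concave. So (12) gives $R_{\mathfrak F_c}\le\bar\alpha-1+\frac{(N+1)\sigma}{N-R+c\sigma}$, which is the same as
$$R_{\mathfrak F_c}-\frac{15}8R\le\frac{\sigma-\sigma_0}2-\frac{\sigma(c\sigma-R-1)}{N-R+c\sigma}.\tag{15}$$
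Note that $c_1=9/11$ and
$$\varepsilon:=c_1\sigma_0-R-1=\frac{19R-8}{44}>0 .$$

**Case 1: $\sigma\le\sigma_0$.** Take $i=1$ and $w=c\sigma$. If $w\ge R+1$, the right side of (15) is nonpositive. Otherwise, multiply it by $2c(N-R+w)$ to obtain
$$(R+1-w)\bigl(w-(N-R)\bigr)-\varepsilon(N-R+w).$$
This is nonpositive if $w\le N-R$. If $N-R<w<R+1$, it is at most $\Delta^2/4-2\varepsilon(N-R)$, where $\Delta=2R+1-N>0$. By (14),
$$\Delta\le2R-1\le5\varepsilon,\qquad\Delta\le\tfrac{17}{30}N\le\tfrac85(N-R).$$
Multiplying these bounds gives $\Delta^2/4\le2\varepsilon(N-R)$, as required.

**Case 2: $\sigma>\sigma_0$ and $\tau_*<4$.** Take $i=\lfloor\tau_*\rfloor+1\le4$. The affine function $z\mapsto cz-R-1$ is positive at $\sigma_0$. At $2R+1=\sigma_0+R/4$ it is at least $R\bigl(1-\frac{29}7(1-c)\bigr)$, by (14). Since $\sigma$ lies between these points,
$$c\sigma-R-1\ge4(\sigma-\sigma_0)\Bigl(1-\frac{29}7(1-c)\Bigr).$$
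Also $2R+1\le\frac87\sigma_0$, so $(N-R+c\sigma)/\sigma\le\frac87i+c$. Thus the right side of (15) is nonpositive provided that
$$\frac87i+c\le8\Bigl(1-\frac{29}7(1-c)\Bigr),\qquad\text{that is,}\qquad8i+\frac{450}{8i+3}\le49 .$$
For $i=1,2,3,4$, the last left side is below $49,40,41,45$, respectively.

**Case 3: $\sigma>\sigma_0$ and $\tau_*\ge4$.** Here $\bar\alpha<\alpha_0:=R/8$ and $N\ge9R+4$, so $y\ge8/9$.

*Step 1: a line below $P$.* Define
$$q=\frac y{\beta R+1},\qquad\Gamma=\frac R{2y},\qquad\ell(x)=q(x-\Gamma),\qquad n_0=\frac{8(2R+1)}{7y}.$$
Then $\ell(n_0)=8/7$ and $4\alpha_0\le\Gamma\le9R/16$. We claim that
$$P_n\ge\ell(n)\qquad\text{for all integers }n\in[\alpha_0,N].\tag{16}$$

We have $\varphi(\alpha_0)>0>\ell(\alpha_0)$ and $\varphi(n_0)\ge yn_0/(2R+1)=8/7$. So $\varphi\ge\ell$ on $[\alpha_0,n_0]$, and (13) proves (16) there.

For $n>n_0$, apply Theorem 1 to the $N$-user system with $M=\frac Nn\max(P_n,\frac87)$. Rearranged, it says that $\max(P_n,\frac87)\ge\ell(n)$. Since $\ell(n)>\frac87$, (16) follows.

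*Step 2: the parameters.* Put
$$b=\lfloor n_0\rfloor,\qquad t=\ell(b),\qquad\tau=\ell(N)=\frac{N-3R/2}{\beta R+1}.$$
We have $n_0\ge2R+1$ and $n_0=8N/(7\tau_*)$. By (14), $n_0>2$ and $\beta R+1>7/5$. Together with $N\ge9R+4$, these give
$$b\ge2,\qquad 2R<b\le2N/7,\qquad4\le\tau\le N-b .$$
In particular, $b-1\ge\max(1,R)$.

Next, $t\ge\frac87-\frac1{\beta R+1}$. This expression is increasing and concave in $R$. It is positive at $R=0$ and equals $\frac{216}{287}>\frac34$ at $R=1$. Hence $t\ge\frac34\min(R,1)$, and
$$(b-1)t\ge3R/4.\tag{17}$$
Finally, $b\tau-Nt=q\Gamma(N-b)$. Since $\frac57N\le N-b\le N-\Gamma$ and $\Gamma\ge4\alpha_0$,
$$\alpha_0\tau\le b\tau-Nt\le\Gamma\tau.\tag{18}$$

*Step 3: the mixture.* Let $\hat\alpha$ and $\hat\tau$ be independent roundings of $\alpha_0$ and $\tau$. Then $\hat\alpha<b$ and $4\le\hat\tau\le N-b$, so Lemma 3 applies to $(\hat\alpha,b,\hat\tau)$. By (18),
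$$\mathbb Et_{\rm pl}\ge\tau(b-\alpha_0)/N\ge t .$$
The quantity $t_{\rm cap}$ is increasing in $a$ and concave in $\tau$. Therefore
$$\mathbb Et_{\rm cap}\le\frac{b\tau}{(b-1)(\tau-1)+N}\le t .$$
The last inequality holds because (17) and (18) give
$$t(b-1)(\tau-1)\ge\tfrac9{16}R\tau\ge\Gamma\tau\ge b\tau-Nt .$$
We can therefore choose between the plain and the capped block by an independent coin, biased so that the mean cache fractions of the first $b$ users sum to exactly $t$.

*Step 4: admissibility.* For $k\ge b$, the partial sums of the mixture interpolate linearly between $\ell(b)$ and $\ell(N)$. They are at most $P_k$ by (16).

For $k\le b$, the partial sum is $\mathbb E[\kappa(\hat\alpha)(k-\hat\alpha)^+]$. Here $\kappa(\hat\alpha)$ is the conditional mean cache fraction of a user in $\{\hat\alpha+1,\dots,b\}$, which is nondecreasing in $\hat\alpha$ by Lemma 3. Hence $\alpha':=\mathbb E[\kappa(\hat\alpha)\hat\alpha]/\mathbb E\kappa(\hat\alpha)\ge\alpha_0$.

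The partial sum is zero for $k\le\lfloor\alpha_0\rfloor$. For $\lceil\alpha_0\rceil\le k\le b$ it equals
$$t\,\frac{k-\alpha'}{b-\alpha'}\le t\,\frac{k-\alpha_0}{b-\alpha_0}\le\varphi(k)\le P_k,$$
where the second inequality uses $\varphi(\alpha_0)\ge0$ and $\varphi(b)\ge t$.

*Step 5: the traffic volume.* We average (10). By independence and Lemma 5(a) with $i=5$,
$$\mathbb E\frac{N-\hat\alpha+1}{\hat\tau+1}\le\frac{N+1-R/8}{\tau+41/43}\le\beta R+1 .$$
The last inequality is equivalent to $\frac2{43}(\beta R+1)\le\frac3{16}R$, that is, to $R\ge32/79$. This holds by (14).

The last term of (10) is nonnegative, and $\hat\tau+1\ge\tau$. By concavity in $\hat\alpha$, we have $\mathbb Et_{\rm pl}\le\tau\frac{b-\alpha_0}{N-\alpha_0}$. Also $t=\tau\frac{b-\Gamma}{N-\Gamma}$. The mean of that term is therefore at most
$$\frac N2\Bigl(\frac{b-\alpha_0}{N-\alpha_0}-\frac{b-\Gamma}{N-\Gamma}\Bigr)=\frac{3R}{16}\cdot\frac{(N+R/3)(N-b)}{(N-R/8)(N-3R/2)}\le\frac{3R}{16}.$$
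Indeed, $b>2R$ makes the numerator at most $N^2-\frac53NR$, and the denominator is at least $N^2-\frac{13}8NR$. Altogether,
$$R_{\mathfrak F_c}\le\frac R8+\frac{25R}{16}+\frac{3R}{16}=\frac{15}8R .\qquad∎$$

The estimate (12) also improves the guarantee for the unchanged decentralized scheme.

**Theorem 3** (Order optimality of $\mathfrak F_o$). For all $K\le N$ and every cache set, $R_{\mathfrak F_o}\le(2+K/N)R^*$.

*Proof.* If $K=1$, use Lemma 1. If $R>N/2$, use $R_{\mathfrak F_o}\le K<2R$. So assume $K\ge2$ and $R\le N/2$.

Let $p=p_{\lceil n_1\rceil}>0$, $p_i'=\min(p_i,p)$ and $\pi_i=\prod_{j\le i}(1-p_j')$. Then
$$\sum_{i=1}^K\pi_{i-1}p_i'=1-\pi_K,\qquad\sum_{i\ge1}\Bigl(1-\frac{p_i'}p\Bigr)=n_1-\frac yp .$$
Since $\pi_{i-1}\le1$, it follows that $\sum_{i=1}^K\pi_{i-1}\le(1-\pi_K)/p+n_1-y/p$. By (1) and (12),
$$R_{\mathfrak F_o}\le\sum_{i=1}^K\pi_i\le2R+\frac{R/N-\pi_K(1-p)}p .$$
If $Kp\ge1$, the last term is at most $RK/N$. If $Kp<1$, then $1-p>\frac12\ge R/N$ and $\pi_K\ge1-Kp$, which give the same bound. ∎

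## V. Conclusion and Open Problems

For $K\le N$ and arbitrary cache sizes, a centralized scheme with uncoded placement and XOR delivery is within $15/8$ of the unrestricted optimum. The decentralized zero-padding scheme is within $2+K/N$. Three questions remain.

- By Example 2 and Theorem 2, the best gap attainable with uncoded placement lies in $[3/2,\,15/8]$. What is its value?
- Does $\mathfrak F_o$ itself have a gap below 2?
- Does a gap below 2 hold for unequal caches when $K>N$, or for the average traffic volume?
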